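# Control Without Identification: The Minimax Regret of Time-Varying Online LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of online LQR for an unknown system with $d$ states and $k$ inputs whose matrices move by at most $\delta$ per step. The learner is given a stabilizing gain for the initial system only, while the comparator knows the entire sequence of systems. For $T\ge d$ and $\delta$ up to about $1/k$, the answer is

$$k\sqrt{dT}+kT(d\delta)^{2/5}+kT(d\delta)^{1/2}.$$

The last term dominates when $\delta>1/d$. In this regime optimal control and system identification are incompatible: a learner that recovers the input matrix, or the optimal gain, to constant accuracy must pay $kT\,d\delta$. Our algorithm keeps the system stable with estimates whose error is much larger than the quantity being estimated. It uses them only through inner products, in which the error averages out.

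## 1 Introduction

For a fixed unknown linear system, the best way to learn to control is to add a little noise, estimate the system, and act as if the estimate were correct [8, 14]. The same principle, with restarts, gives the optimal dependence on the horizon when the system drifts [7]. It is natural to ask whether good adaptive control always comes down to good identification.

Zhang [18] suggested that it does not. That paper studies a preconditioned policy gradient method under drift $O(1/T)$, against comparators with a constant number of linear pieces. It argues informally that a drifting system may change before it can be estimated accurately, and that nearly unbiased estimates can be useful even when they are inaccurate. It closes by asking for a stronger comparator and for faster drift.

We take as comparator the optimal policy for the whole sequence of systems, allow drift up to about $1/k$, and find the minimax regret as a function of $T$, $\delta$, $d$ and $k$. There is a phase transition at $\delta=1/d$. Below it, certainty equivalence is optimal. Above it, every method that identifies the system is suboptimal by a factor $\sqrt{d\delta}$. A method built on unbiased estimates attains the optimum, even though its estimates can be almost orthogonal to the truth.

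## 2 Related Works

**Online LQR.** Efficient algorithms with $\tilde O(\sqrt T)$ regret for fixed systems appear in [2, 8]. Simchowitz and Foster [14] proved that $k\sqrt{dT}$ is the optimal rate, which is the case $\delta=0$ of our formula. Perdomo et al. [13] remove the dependence on $d$ when the problem has low intrinsic dimension. Our noise excites every direction.

**Time-varying systems.** The closest result is that of Luo, Gupta and Kolar [7], who obtain the optimal rate $\tilde O(V^{2/5}T^{3/5})$ for total variation $V$. The exponent $2/5$ is theirs. They assume that stabilizing gains are supplied for all times. Their bound carries a factor $d^2k^2$, and they leave the optimal dimension dependence open. We need only an initial gain, and our dimension dependence is tight. On the other hand, they allow jumps and unknown $V$, while we assume a known bound on each step. Minasyan et al. [11] treat adversarial disturbances with restricted comparators. The works [1, 17] study stability under drift.

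**Stabilization from little data.** A fixed system can be stabilized without learning all of it [5, 16, 19]. These methods obtain an accurate description of a relevant subspace. In our fast regime, even the unstable subspace is too expensive to learn.

**Techniques.** Multiplying separate estimates to avoid bias is taken from [18]. That such products can be accurate with only $\sqrt d$ samples is familiar in statistics; see [6]. Planning by superposing recorded trajectories is standard in data-driven control [9]. Our slow-drift lower bound follows the strategy of [14]. Our fast-drift lower bound was motivated by the data-rate theorem [12] and by the low capacity of wideband fading channels [10], though it uses neither result.

## 3 Background

**Online LQR with time-varying systems.** Starting from $x_0=0$, the state evolves as

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^k,\quad k\le d.$$

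The learner observes $x_t$ and chooses $u_t$. The total cost is $\sum_{t<T}(\|x_t\|^2+\|u_t\|^2)+\|x_T\|^2$. Known, well-conditioned cost matrices reduce to this case by a change of coordinates.

**Regret.** The optimal policy that knows all the $(A_t,B_t)$ is $u_t=K_t^\star x_t$. Here $P_T=I$ and

$$R_t=I+B_t^\top P_{t+1}B_t,\qquad K_t^\star=-R_t^{-1}B_t^\top P_{t+1}A_t,\qquad P_t=I+A_t^\top P_{t+1}(A_t+B_tK_t^\star).$$

We measure the sum of the learner's suboptimality gaps,

$$\mathrm{Reg}:=\sum_{t<T}\big\|R_t^{1/2}(u_t-K_t^\star x_t)\big\|^2 .$$

By completion of squares, $\mathbb E\,\mathrm{Reg}$ is the learner's expected cost minus the optimal expected cost.

**Definition 3.1.** A gain $K$ is *$(\kappa,\gamma)$-stable* for $(A,B)$ if $\|K\|\le\kappa$ and $\|(A+BK)^j\|\le\kappa(1-\gamma)^j$ for all $j\ge0$.

Strong stability in the sense of [18] implies this, with $\kappa^2$ in place of $\kappa$.

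**Additional notation.** For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We write $\bar P_t,\bar K_t$ for the infinite-horizon Riccati solution and optimal gain of the frozen system $(A_t,B_t)$, and $M_t=A_t+B_t\bar K_t$. For a failure probability $p\in(0,1)$, put

$$\ell=10\log(2dT/p),\qquad d_\ell=d+\ell,\qquad k_\ell=k+\ell .$$

## 4 Main Result

**Assumptions.** The sequence of systems is fixed in advance. The learner knows $T$, $\delta$ and constants $D,\kappa,\gamma,\beta$ such that the following hold.

1) **Bounded drift:** $\|A_t\|,\|B_t\|\le D$ and $\|A_{t+1}-A_t\|,\|B_{t+1}-B_t\|\le\delta$.
2) **Stabilizability:** each $(A_t,B_t)$ has some $(\kappa,\gamma)$-stable gain.
3) **Gaussian noise:** the $w_t$ are i.i.d. $N(0,\Sigma_w)$ with $I\preceq\Sigma_w\preceq\beta I$.
4) **Initial gain:** the learner is given $K_0$, which is $(\kappa,\gamma)$-stable for $(A_0,B_0)$.

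The letters $c,C$ denote positive constants that depend only on $D,\kappa,\gamma,\beta$. They never depend on the dimensions, and in lower bounds they are absolute.

**Theorem 1 (Main).**

(a) *If $\delta\le c/k_\ell$, the learner of Section 6 satisfies, with probability at least $1-p$,*

$$\mathrm{Reg}\le C\,k_\ell\Big[\sqrt{d_\ell T}+T(d_\ell\delta)^{2/5}+T(d_\ell\delta)^{1/2}\Big].$$

(b) *Let $D=\kappa=2$, $\gamma=\frac12$ and $\Sigma_w=I$. Suppose $T\ge d\ge C$ and $\delta\le 1/(k+\log T)$. For every learner there is an instance on which, with probability at least $\frac12$,*

$$\mathrm{Reg}\ge c\,k\Big[\sqrt{dT}+T(d\delta)^{2/5}+T(d\delta)^{1/2}\Big].$$

**Theorem 2 (The price of identification).** *In the setting of Theorem 1(b), let $\delta\ge C/d$. There is a distribution over instances, all with $\|B_t\|_F^2=k$, for which the following holds. Take any learner, and any estimates $\hat B_t$ with $\|\hat B_t\|_F^2\le k$ computed from its entire trajectory. For every $\alpha\in[C(d\delta)^{-1/2},1]$,*

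$$\Pr\Big[\frac1{kT}\sum_{t<T}\langle\hat B_t,B_t\rangle\ge\alpha\ \text{ and }\ \mathrm{Reg}\le c\,\alpha^2\,kT\,d\delta\Big]\le\frac1{10}.$$

**Remarks.**

- The bounds in Theorem 1 match up to constants when $k\ge\ell$, and up to logarithms in general.
- By Theorem 2, a learner with optimal regret achieves correlation only $\tilde O((d\delta)^{-1/4})$ with $B_t$, even in hindsight. Constant correlation costs $kT\,d\delta$. In these instances $K_t^\star$ is a known multiple of $B_{t-1}^\top$, so the same holds for the optimal gain.
- If a stabilizing sequence of gains is supplied, as in [7], playing it gives regret $O(k_\ell T)$. The growth beyond $kT$ is therefore the cost of maintaining stability unaided.
- The upper bound holds with high probability. We do not bound the cost on the failure event.

## 5 A Policy Update from Inner Products

To see the idea, consider the single-input system $x_{t+1}=b(2b^\top x_t+u_t)+w_t$, where the unit vector $b$ stays roughly fixed for $m\approx1/\delta$ steps. Probing with variance $\sigma^2$ gives an unbiased estimate $\hat b$ with squared error about $d/(m\sigma^2)$. Accuracy therefore requires $\sigma^2\gtrsim d\delta$.

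Stability requires much less. The gain $-2\hat b^\top$ places the closed-loop pole at $2(1-\hat b^\top b)$, and only one coordinate of the error enters this number. The remaining error feeds noise of variance about $d/(m\sigma^2)$ into the input. The cost per step is about $\sigma^2+d\delta/\sigma^2$, which is minimized at $\sigma^2=\sqrt{d\delta}$.

For a general system, we need an update that is linear in one high-dimensional estimate and otherwise uses only inner products. Fix $(A,B)$, a gain $G$ and a horizon $h$. The closed-loop impulse response is

$$X_j=(A+BG)^{j-1}B,\qquad X=[X_1,\dots,X_h].$$

Put $U=GX$ and $S=X^\top X$. Denote their $k\times k$ blocks by $U_j$ and $S_{ij}$, with the conventions $U_0=I$ and $S_{0j}=S_{j0}=0$.

Let $V_0=I$, and let $V_1,\dots,V_h$ be $k\times k$ matrices. Let $\mathcal V$ be the block upper triangular matrix with blocks $\mathcal V_{ij}=V_{j-i}$ for $1\le i\le j\le h$. Superposing delayed responses gives

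$$Y=X\mathcal V,\qquad Z=U\mathcal V+[V_1,\dots,V_h].$$

These form a trajectory: $Y_1=B$ and $Y_{j+1}=AY_j+BZ_j$. Its cost $\|Y\|_F^2+\|Z\|_F^2$ is minimized by solving

$$\sum_{l=1}^h\Omega_{il}V_l=-\Omega_{i0}\quad(1\le i\le h),\qquad \Omega_{il}:=\sum_{j=\max(i,l)}^h\big(S_{j-i,j-l}+U_{j-i}^\top U_{j-l}\big).\tag{1}$$

We then fit a gain to the best trajectory by ridge regression, with parameter $\lambda>0$:

$$Z(Y^\top Y+\lambda I)^{-1}Y^\top=L(S,U)\,X^\top,\qquad L(S,U):=Z(\mathcal V^\top S\mathcal V+\lambda I)^{-1}\mathcal V^\top .\tag{2}$$

The matrix $L$ depends only on the small matrices $S$ and $U$, as required.

As $h\to\infty$, $\Omega_{i0}$ tends to $E_GX_i$, where $E_G$ is the preconditioned policy gradient of [4, 18]. So the update evaluates that gradient only along directions that the inputs can reach.

## 6 Algorithm

Let $h,\lambda$ be the constants of Lemma 7.3, and let $\epsilon$ be a sufficiently small constant. If $\delta>\epsilon^5/d_\ell$, the learner runs Algorithm 1. Otherwise it runs Algorithm 2. If an update is undefined, it keeps the previous gain.

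**Algorithm 1** (Fast drift)

Set $m=2\lfloor\epsilon/(2\delta)\rfloor$ and $\sigma^2=\max\{1,\epsilon^{-1}\sqrt{d_\ell/m}\}$. For blocks $e=0,1,\dots$, starting at $s=4me$:

1. For $4m$ steps, play $u_t=K_ex_t+\xi_t$ with independent $\xi_t\sim N(0,\sigma^2I_k)$.
2. Form $\hat X$ and $\hat X'$ from the blocks
$$\hat X_j=\frac1{m\sigma^2}\sum_{t=s}^{s+m-1}x_{t+j}\xi_t^\top,\qquad \hat X'_j=\frac1{m\sigma^2}\sum_{t=s+2m}^{s+3m-1}x_{t+j}\xi_t^\top\qquad(1\le j\le h).$$
3. Set $\hat S=\frac12(\hat X^\top\hat X'+\hat X'^\top\hat X)$ and $K_{e+1}=L(\hat S,K_e\hat X)\,\hat X^\top$.

The second and fourth quarters of a block let the state forget the noise contained in the estimates. Algorithm 1 needs $O(dk)$ memory and $O(dk)$ amortized time per step. It never forms a $d\times d$ matrix.

**Algorithm 2** (Slow drift)

Block $e$ has length $m_e=\min\{2^e\lceil d_\ell/\epsilon^4\rceil,\ \lceil d_\ell^{1/5}\delta^{-4/5}\rceil\}$. Put $\sigma_e=(d_\ell/m_e)^{1/4}$. In block $e$:

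1. Play $u_t=K_ex_t+\xi_t$ with independent $\xi_t\sim N(0,\sigma_e^2I_k)$.
2. Summing over the block, compute $\hat F=(\sum x_{t+1}x_t^\top)(\sum x_tx_t^\top)^{-1}$ and $\hat B=(m_e\sigma_e^2)^{-1}\sum x_{t+1}\xi_t^\top$.
3. Let $K_{e+1}$ be the optimal gain of $(\hat F-\hat BK_e,\hat B)$.

## 7 Analysis

**Proof Overview.** The gains of Algorithm 1 can have norm of order $(d\delta)^{1/4}$, so perturbation bounds in operator norm do not apply. We introduce a weaker *loop norm*. An error that is small in this norm preserves stability (Section 7.2), and the estimation error is small in this norm (Section 7.3). Section 7.4 proves Theorem 1(a). Sections 7.5 and 7.6 prove the lower bounds.

"With high probability" means outside an event of conditional probability at most $e^{-\ell}$. The upper bound uses fewer than $100T^4$ such events, so they hold together with probability at least $1-p$. Constants do not depend on $\epsilon$ until we sum the regret in Section 7.4. We use standard Gaussian concentration and singular value bounds [15].

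### 7.1 Preliminaries

Expanding the product gives the following perturbation bound:

$$\|F^j\|\le\kappa\rho^j\ \text{ for all }j,\quad\|F_i-F\|\le\eta\quad\Longrightarrow\quad\|F_j\cdots F_1\|\le\kappa(\rho+\kappa\eta)^j.\tag{3}$$

**Lemma 7.1.** *There is a constant $\rho<1$ such that the following hold for $\delta\le c$.*

(a) *A system within $\eta\le c$ of $(A_t,B_t)$ is stabilizable. Its Riccati solution and optimal gain are within $C\eta$ of $\bar P_t$ and $\bar K_t$.*

(b) *$P_t$, $\bar P_t$ and $\bar K_t$ have norm at most $C$. The power $M_t^j$ has norm at most $C\rho^j$. So does any product of $j$ consecutive matrices $M_t$, or of $j$ consecutive matrices $M^\star_t:=A_t+B_tK_t^\star$.*

(c) *$\|K_t^\star-\bar K_t\|\le C(\delta+\rho^{T-t})$.*

*Proof.* The Riccati map of $(A,B)$ is $\mathcal R(P)=I+A^\top PM(P)$, where $M(P)=(I+BB^\top P)^{-1}A$. It satisfies

$$\mathcal R(P)-\mathcal R(P')=M(P)^\top(P-P')M(P').\tag{4}$$

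By (3), a $(\kappa,\gamma)$-stable gain for $(A_t,B_t)$ also stabilizes the nearby system. Hence $\bar P_t$ and the nearby solution $P$ lie between $I$ and $CI$. The nearby optimal closed loop $M$ satisfies $M^\top PM\preceq P-I\preceq(1-1/C)P$, so its powers decay geometrically. The same holds for $M_t$. By (4), $\bar P_t-P=M_t^\top(\bar P_t-P)M+O(\eta)$, and iterating proves (a).

By (a), $\bar P_{t+1}\preceq(1+C\delta)\bar P_t$. So $x^\top\bar P_tx$ contracts along products of the $M_t$. The policy $(\bar K_t)$ therefore has bounded cost-to-go, which gives $I\preceq P_t\preceq CI$. Then $x^\top P_tx$ contracts along products of the $M_t^\star$. This proves (b).

Finally, (4) gives $P_t-\bar P_t=M_t^{\star\top}(P_{t+1}-\bar P_t)M_t$. Iterating up to time $T$, with $\|\bar P_{t+1}-\bar P_t\|\le C\delta$, proves (c). ∎

Let $v_t=u_t-\bar K_tx_t$ and $\Gamma_{t,j}=M_{t-1}\cdots M_{t-j+1}B_{t-j}$. The $\Gamma_{t,j}$ are deterministic $d\times k$ matrices of norm at most $C\rho^j$. From any starting time $r$ we can write

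$$x_t=x_t^\circ+z_t,\qquad x^\circ_r=x_r,\quad x^\circ_{t+1}=M_tx_t^\circ+w_t,\qquad z_t=\sum_{j=1}^{t-r}\Gamma_{t,j}v_{t-j}.\tag{5}$$

Take $r=0$. Then $\sum\|z_t\|^2\le C\sum\|v_t\|^2$, and $(K_t^\star-\bar K_t)x_t^\circ$ is a centered Gaussian vector in $\mathbb R^k$. By Lemma 7.1(c), with high probability,

$$\mathrm{Reg}\le C\sum_{t<T}\|v_t\|^2+Ck_\ell(1+\delta^2T).\tag{6}$$

For a centered, jointly Gaussian sequence $a=(a_t)$, let $\|a\|_{\rm w}^2$ be the largest eigenvalue of the covariance of the stacked vector. Let

$$\|a\|_{\rm s}^2=\max\Big\{\mathbb E\big\|\textstyle\sum_tc_ta_t\big\|^2:\ \sum_tc_t^2=1\Big\}.$$

Both quantities obey the triangle inequality, and neither increases under shifts or restrictions of time. For deterministic matrices $F_t$,

$$\|(F_ta_t)\|_{\rm w}\le\max_t\|F_t\|\,\|a\|_{\rm w},\qquad\|(F_ta_t)\|_{\rm s}\le\max_t\|F_t\|_F\,\|a\|_{\rm w}.\tag{7}$$

**Lemma 7.2.** *Let $(a_t,b_t)_{t=1}^m$ be centered and jointly Gaussian, with $b_t\in\mathbb R^q$, $\|b\|_{\rm w}\le1$ and $m\ge q+\ell$. With high probability,*

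$$\Big\|\frac1m\sum_t\big(a_tb_t^\top-\mathbb E\,a_tb_t^\top\big)\Big\|\le\frac{C}{\sqrt m}\Big(\|a\|_{\rm s}+\|a\|_{\rm w}\sqrt{q+\ell}\Big).$$

*Proof.* Let $Y$ be a centered Gaussian matrix with $n$ columns. Suppose that $\mathbb E\|Yc\|^2\le\alpha_1^2$ and $\mathrm{Cov}(Yc)\preceq\alpha_2^2I$ for every unit vector $c$. Gaussian concentration and a $\frac12$-net give

$$\big(\mathbb E\|Y\|^\ell\big)^{1/\ell}\le C\big(\alpha_1+\alpha_2\sqrt{n+\ell}\big).\tag{8}$$

Let $\mathbf a,\mathbf b$ be the matrices with columns $a_t,b_t$, and let $(\mathbf a',\mathbf b')$ be an independent copy. Rotating the two copies by $45^\circ$ shows that $\mathbf a\mathbf b^\top-\mathbf a'\mathbf b'^\top$ has the law of $\mathbf a\mathbf b'^\top+\mathbf a'\mathbf b^\top$. By Jensen's inequality, the $L^\ell$ norm of $\|\mathbf a\mathbf b^\top-\mathbb E\mathbf a\mathbf b^\top\|$ is at most twice that of $\|\mathbf a\mathbf b'^\top\|$.

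Conditionally on $\mathbf a$, (8) bounds the latter by $C(\|\mathbf a\|_F+\|\mathbf a\|\sqrt{q+\ell})$. In $L^\ell$, concentration bounds $\|\mathbf a\|_F$ by $C(\|a\|_{\rm s}\sqrt m+\|a\|_{\rm w}\sqrt\ell)$, and (8) bounds $\|\mathbf a\|$ by $C(\|a\|_{\rm s}+\|a\|_{\rm w}\sqrt m)$. Markov's inequality finishes the proof. ∎

### 7.2 Maintaining Stability

We first show that the update maps a fixed class of stable gains into itself.

**Lemma 7.3.** *There are constants $\lambda,h,\eta$, $\kappa_1\ge\kappa$ and $\gamma_1\le\gamma$ with the following property. Let $G$ be $(\kappa_1,\gamma_1)$-stable for $(A,B)=(A_s,B_s)$, with impulse response $X$. Suppose $\hat S$ is symmetric and*

$$\|\hat S-X^\top X\|,\quad\|\hat U-GX\|,\quad\|\bar X-X\|\ \le\ \eta .$$

*Then $\|L(\hat S,\hat U)\|\le C$, and $L(\hat S,\hat U)\bar X^\top$ is $(\kappa_1,\gamma_1)$-stable for every system within $\eta$ of $(A,B)$.*

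*Proof.* Write $M=M_s$ and $\bar K=\bar K_s$. Put

$$Y_*=[B,MB,\dots,M^{h-1}B],\qquad\Pi=Y_*(Y_*^\top Y_*+\lambda I)^{-1}Y_*^\top .$$

*Step 1: the gain $\bar K\Pi$ is stable.* Let $\Delta=\bar K(\Pi-I)$, and suppose $\rho^h\le\sqrt\lambda$. Since $\|(I-\Pi)Y_*\|\le\sqrt\lambda$, we have $\|\Delta M^{j-1}B\|\le C\min\{\sqrt\lambda,\rho^j\}$ for all $j\ge1$. Fix $\lambda$ so small that

$$\sum_{j\ge1}\rho^{-j/2}\|\Delta M^{j-1}B\|\le C\lambda^{1/4}\le\tfrac12 .$$

The closed loop $F=M+B\Delta$ satisfies $F^j=M^j+\sum_{i=1}^jM^{i-1}B\,\Delta F^{j-i}$. Multiplying by $\Delta$ and using induction gives $\|\Delta F^j\|\le C\rho^{j/2}$. Substituting back gives $\|F^j\|\le C\rho^{j/2}$.

By (3), there are $\eta_0,\kappa_1,\gamma_1$ such that every gain within $\eta_0$ of $\bar K\Pi$ is $(\kappa_1,\gamma_1)$-stable for every system within $\eta_0$ of $(A,B)$. These constants do not depend on $h$.

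*Step 2: exact data.* The map $(V_1,\dots,V_h)\mapsto Z$ is triangular with identity diagonal, so it is onto. The solution of (1) therefore gives the optimal horizon-$h$ trajectory from $Y_1=B$, whatever $G$ is.

Apply Lemma 7.1 to the constant system. It gives $\|Y_j\|\le C\rho^j$ and $\|Z_j-\bar KY_j\|\le C\rho^{h-j}\|Y_j\|\le C\rho^h$. Since $Y_{j+1}=MY_j+B(Z_j-\bar KY_j)$, it follows that

$$\|Y-Y_*\|+\|Z-\bar KY_*\|\le C\sqrt h\,\rho^h .$$

Also $\|Y_*\|\le C$, and the left side of (2) is Lipschitz in $(Y,Z)$ on bounded sets. Fix $h$ so large that $\rho^h\le\sqrt\lambda$ and $L(X^\top X,GX)X^\top$ is within $\eta_0/2$ of $\bar K\Pi$.

*Step 3: perturbed data.* At the exact data, the quadratic form of $(\Omega_{il})_{i,l\ge1}$ at a vector $(\nu_1,\dots,\nu_h)$ is the cost of a trajectory whose states $y_j$ and inputs $u_j$ satisfy $u_j-Gy_j=\nu_j$. So this matrix is at least $(1+\kappa_1^2)^{-1}I$. The matrix inverted in (2) is at least $\lambda I$.

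Thus $L$ is built from a constant number of sums, products and well-conditioned inverses. It is bounded and Lipschitz in operator norm on a neighborhood of constant radius. A sufficiently small $\eta\le\eta_0$ completes the proof. ∎

For $\delta\le\epsilon^3/(2k_\ell)$ and small $\epsilon$, the parameters of Algorithm 1 satisfy

$$m\delta\le\epsilon,\qquad m\ge k_\ell/\epsilon^2\ge2h,\qquad \max\{1,\epsilon^{-1}\sqrt{d/m}\}\le\sigma^2\le d_\ell.\tag{9}$$

For a matrix $F$ with $d$ columns, define the **loop norm**

$$\|F\|_{\rm loop}:=\frac{\|F\|}{\sigma}+\max_{1\le j\le t\le T}\rho^{-j}\|F\,\Gamma_{t,j}\| .$$

It satisfies $\|F\|_{\rm loop}\le C\|F\|$ and $\|LF\|_{\rm loop}\le\|L\|\,\|F\|_{\rm loop}$.

Call $K_e$ **good** if $K_e=G_e+N_e$, where $G_e$ is $(\kappa_1,\gamma_1)$-stable for the system at the start of block $e$ and $\|N_e\|_{\rm loop}\le\sqrt\epsilon$. Below, $X$ is the impulse response of $G_e$ on that system, and $\mathcal F_r$ is the history up to the observation of $x_r$.

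**Lemma 7.4.** *Let $r$ lie in block $e-1$ or $e$. Suppose the gains used from $r$ to the end of block $e$ are good, with $\mathcal F_r$-measurable decompositions. Conditionally on $\mathcal F_r$, the sequence $(x_t,v_t,\xi_t)$ is jointly Gaussian on this interval. Write $\tilde x,\tilde v$ for the centered sequences. For a constant $\rho_1<1$:*

(a) *$\|\mathbb Ex_t\|+\|\mathbb Ev_t\|\le C\sigma\rho_1^{t-r}\|x_r\|$.*

(b) *$\|\tilde v\|_{\rm w}+\|\tilde x\|_{\rm w}\le C\sigma$ and $\|\tilde x\|_{\rm s}\le C(\sqrt d+\sigma\sqrt k)$. For every $\mathcal F_r$-measurable $F$, $\|F\tilde x\|_{\rm w}\le C\sigma\|F\|_{\rm loop}$.*

(c) *If $t\ge r$, $1\le j\le h$, and $t,t+j$ lie in block $e$, then $\|\sigma^{-2}\,\mathbb E[x_{t+j}\xi_t^\top]-X_j\|\le C\sqrt\epsilon$.*

*Proof.* Given $\mathcal F_r$ the closed loop is linear, hence Gaussian. Let $K(t)=G(t)+N(t)$ be the gain at time $t$, so that $\|K(t)\|\le C\sigma$. Use (5) from time $r$, and put $f_t=\xi_t+(K(t)-\bar K_t)x_t^\circ$. Then

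$$v_t=(G(t)-\bar K_t)z_t+f_t+N(t)z_t,\qquad z_{t+1}=(A_t+B_tG(t))z_t+B_t\big(f_t+N(t)z_t\big).$$

The interval meets at most two blocks. By (3), a product of $j$ consecutive matrices $A_t+B_tG(t)$ has norm at most $\kappa_1^2(1-\gamma_1/2)^j$.

Fix $\rho_1$ strictly between $\max\{\rho,1-\gamma_1/2\}$ and $1$. Give a causal operator $(\mathcal Qf)_t=\sum_{j\ge0}\mathcal Q_{t,j}f_{t-j}$ the submultiplicative norm $|\mathcal Q|=\sum_j\rho_1^{-j}\max_t\|\mathcal Q_{t,j}\|$.

Let $\mathcal S$ be the input-to-state map of the system $(A_t+B_tG(t),B_t)$, started from zero. Let $\mathcal Q_0=I+(G-\bar K)\mathcal S$, and let $\mathcal N$ have kernel $N(t)\Gamma_{t,j}$. Then $|\mathcal S|,|\mathcal Q_0|\le C$, and the definition of the loop norm gives $|\mathcal N|\le C\sqrt\epsilon$.

The two equations above read $v=\mathcal Q_0(f+\mathcal Nv)$ and $z=\mathcal S(f+\mathcal Nv)$. For small $\epsilon$, a Neumann series gives

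$$v=\mathcal Qf,\qquad|\mathcal Q|\le C,\qquad z=(\mathcal S+\mathcal S\mathcal N\mathcal Q)f .$$

Part (a) follows from $\|\mathbb Ef_t\|\le C\sigma\rho^{t-r}\|x_r\|$.

For (b), (7) gives $\|\tilde x^\circ\|_{\rm w}\le C$, then $\|\tilde f\|_{\rm w}\le C\sigma$, and then $\|\tilde v\|_{\rm w}\le C\sigma$. Now apply (7) to each term of (5). Use $\|\Gamma_{t,j}\|_F\le C\sqrt k\rho^j$, together with $\|F\|\le\sigma\|F\|_{\rm loop}$ and $\|F\Gamma_{t,j}\|\le\rho^j\|F\|_{\rm loop}$.

For (c), note that $x^\circ$ is independent of $\xi$. So $\sigma^{-2}\mathbb E[x_{t+j}\xi_t^\top]$ is a kernel entry of $\mathcal S+\mathcal S\mathcal N\mathcal Q$. The entry of $\mathcal S$ is $X_j+O(m\delta)$, and the other entry is $O(\sqrt\epsilon)$. ∎

### 7.3 Estimation

In the setting of Lemma 7.4, suppose $\|x_r\|\le d_\ell/\epsilon$. Since $\sigma\le d_\ell\le e^\ell$ and $m\ge\ell/\epsilon^2$, part (a) gives

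$$\|\mathbb Ex_t\|+\|\mathbb Ev_t\|\le\epsilon/d_\ell\qquad\text{for }t\ge r+m/2.\tag{10}$$

If $r=0$, the means vanish and (10) holds for all $t$.

**Lemma 7.5.** *In this setting, let $\hat X$ be either of the two estimates of block $e$, computed on a window where (10) holds. Let $\bar X=\mathbb E[\hat X\mid\mathcal F_r]$. Then $\|\bar X-X\|\le C\sqrt\epsilon$. With high probability:*

(a) *$\|(\hat X-\bar X)^\top\|_{\rm loop}\le C\epsilon$.*

(b) *For any given $\mathcal F_r$-measurable $G,N$ with at most $kh$ rows,*

$$\|(G+N)\hat X-GX\|\le C\big(\sqrt\epsilon\,\|G\|+\|N\|_{\rm loop}\big).$$

*Proof.* The bound on $\bar X-X$ is Lemma 7.4(c).

With high probability $\|\xi_t\|\le C\sigma\sqrt{k_\ell}$ for all $t$. So by (10), the means of the states contribute at most $C\epsilon/\sigma$ to $\hat X$ in operator norm.

Apply Lemma 7.2 with $b_t=\xi_t/\sigma$. Take first $a_t=\tilde x_{t+j}$, and then $a_t=F\tilde x_{t+j}$ for an $\mathcal F_r$-measurable $F$ with at most $kh$ rows. Lemma 7.4(b), (7) and (9) give

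$$\|\hat X-\bar X\|\le C\Big(\epsilon+\frac{\sqrt{d/m}}{\sigma}\Big)\le C\epsilon\sigma,\qquad\|F(\hat X-\bar X)\|\le C\epsilon\|F\|_{\rm loop}.\tag{11}$$

Taking $F=\Gamma_{t,j}^\top$ for all $t,j$ proves (a).

Lemma 7.4(b) and Cauchy–Schwarz give $\|N\bar X\|\le C\|N\|_{\rm loop}$. Together with (11) for $F=G+N$, this proves (b). ∎

**Proposition 7.6.** *With high probability, all gains of Algorithm 1 are good, and for all $t$,*

$$\|v_t\|\le C\sigma\sqrt{k_\ell},\qquad\|x_t\|\le C\sigma\sqrt{d_\ell}\le d_\ell/\epsilon .$$

*Proof.* We use induction on blocks. The gain $K_0$ is good, with $N_0=0$. Suppose $K_0,\dots,K_e$ are good and the bounds hold before time $s=4me$.

First condition at $r=\max\{s-m/2,0\}$. Since $h\le m/2$, both $K_e$ and its decomposition constructed below are determined by this time. Lemma 7.4(b) and (10) give the bounds on $v_t$ and $x_t$ throughout block $e$. Lemma 7.5 gives

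$$\hat X=\bar X+\Xi,\qquad\|\bar X-X\|\le C\sqrt\epsilon,\qquad\|\Xi^\top\|_{\rm loop}\le C\epsilon,\qquad\|K_e\hat X-G_eX\|\le C\sqrt\epsilon .$$

Next condition at $r=s+3m/2$, when $\hat X$ is determined. Apply Lemma 7.5(b) to $\hat X'$, with $G=\bar X^\top$ and $N=\Xi^\top$. This gives $\|\hat S-X^\top X\|\le C\sqrt\epsilon$.

For small $\epsilon$, Lemma 7.3 applies to $L=L(\hat S,K_e\hat X)$. Set $G_{e+1}=L\bar X^\top$ and $N_{e+1}=L\,\Xi^\top$. The system moves by at most $4\epsilon\le\eta$ during the block, so $G_{e+1}$ is $(\kappa_1,\gamma_1)$-stable at the start of the next one. Finally, $\|N_{e+1}\|_{\rm loop}\le C\epsilon\le\sqrt\epsilon$. ∎

### 7.4 Bounding the Regret

*Proof of Theorem 1(a).* By (6), it suffices to bound $\sum\|v_t\|^2$.

**Fast drift.** Proposition 7.6 gives $\sum\|v_t\|^2\le Ck_\ell\sigma^2T$. Since $\delta>\epsilon^5/d_\ell$, we have $\sigma^2\le C\sqrt{d_\ell\delta}$, which proves the claim.

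**Slow drift.** The parameters of Algorithm 2 satisfy $\sigma_e\le\epsilon$ and $m_e\delta\le2\sigma_e$. By (3), we can choose $\kappa_2\ge\kappa$ and $\gamma_2\le\gamma$ so that every gain within $c$ of $\bar K_t$ is $(\kappa_2,\gamma_2)$-stable for $(A_t,B_t)$.

We show by induction that at the start $s$ of block $e$, the gain $K_e$ is $(\kappa_2,\gamma_2)$-stable and $\|x_s\|\le C\sqrt{d_\ell}$. Condition on $\mathcal F_s$ and put $F_t=A_t+B_tK_e$. By (3) and (7), the states in the block are jointly Gaussian, with

$$\|\tilde x\|_{\rm w}\le C,\qquad\sum_t\|\mathbb Ex_t\|^2\le Cd_\ell,\qquad\mathrm{Cov}(x_t)\succeq I\quad(t>s).$$

With high probability $\|x_{s+m_e}\|\le\frac12\|x_s\|+C\sqrt{d_\ell}$, which preserves the state bound.

Consider the pairs $(a_t,b_t)=(x_t,x_t)$, $(x_{t+1}-F_sx_t,\,x_t)$ and $(x_{t+1},\,\xi_t/\sigma_e)$. For each, with high probability,

$$\Big\|\frac1{m_e}\sum_t\big(a_tb_t^\top-\mathrm{Cov}(a_t,b_t)\big)\Big\|\le C\sqrt{d_\ell/m_e}=C\sigma_e^2 .$$

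Lemma 7.2 handles the centered parts. For the other terms, the matrices of means have norm at most $C\sqrt{d_\ell}$, and by (8) the centered data matrices have norm at most $C\sqrt{m_e}$.

The three covariances are $\mathrm{Cov}(x_t)$, $(F_t-F_s)\mathrm{Cov}(x_t)$ and $\sigma_eB_t$. Hence $m_e^{-1}\sum x_tx_t^\top\succeq\frac12I$, and

$$\|\hat F-F_s\|+\|\hat B-B_s\|\le C(\sigma_e+m_e\delta)\le C\sigma_e .$$

By Lemma 7.1(a), $\|K_{e+1}-\bar K_t\|\le C\sigma_{e+1}$ throughout the next block. For small $\epsilon$ this closes the induction.

Now $v_t=(K_e-\bar K_t)x_t+\xi_t$. So with high probability, block $e\ge1$ contributes at most $C\sigma_e^2(k_\ell m_e+d_\ell)\le Ck_\ell\sqrt{d_\ell m_e}$. Block $0$ contributes at most $Ck_\ell\min\{m_0,T\}\le Ck_\ell\sqrt{d_\ell T}$. The blocks of doubling length sum to $Ck_\ell\sqrt{d_\ell T}$. The blocks of maximal length sum to $Ck_\ell T(d_\ell\delta)^{2/5}$. ∎

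### 7.5 The Lower Bound for Slow Drift

Both lower bounds draw the instance at random, and averaging then gives a fixed hard instance. We condition on the learner's internal randomness, so $u_t$ is a function of $x_1,\dots,x_t$. For a sequence of vectors, $\|a\|^2$ now means $\sum_t\|a_t\|^2$. A *frame* is a $d\times k$ matrix with orthonormal columns.

**Lemma 7.7.** *Let the $H_i$ be independent, uniformly random frames, each in a fixed subspace of dimension at least $d/3$. Suppose $x_{t+1}=A^0x_t+b_t+w_t$, where $A^0$ is fixed and $b_t$ depends on the frames and the past. Let the matrices $J_i$ be functions of the trajectory. For each $\mu>0$, with probability at least $0.98$,*

$$\mu\sum_i\langle H_i,J_i\rangle\le\frac{C\mu^2}{d}\sum_i\|J_i\|_F^2+\|b\|^2+10 .$$

*Proof.* Write a standard Gaussian $n\times k$ matrix as $G=H(G^\top G)^{1/2}$. Then $H$ is a uniform frame, and $\mathbb E[G\mid H]=aH$ with $a\ge c\sqrt n$. Jensen's inequality gives $\mathbb Ee^{\langle H_i,J\rangle}\le e^{C\|J\|_F^2/d}$ for fixed $J$.

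Under the law with $b\equiv0$, the trajectory is independent of the frames. The true law has log-likelihood ratio $\langle b,w\rangle+\frac12\|b\|^2$ with respect to it. Therefore

$$\mathbb E\exp\Big(\mu\sum_i\langle H_i,J_i\rangle-\frac{C\mu^2}d\sum_i\|J_i\|_F^2-\langle b,w\rangle-\tfrac12\|b\|^2\Big)\le1 .$$

Also $\mathbb E\exp(\langle b,w\rangle-\frac12\|b\|^2)=1$. By Markov's inequality, each exponent exceeds $5$ with probability less than $0.01$. Adding the two exponents proves the lemma. ∎

*Proof of Theorem 1(b) for $\delta\le1/d$.* For a small constant $c_1$, put

$$\tau=\min\{T,\lceil d^{1/5}\delta^{-4/5}\rceil\}\ge d,\qquad\theta=(c_1d/\tau)^{1/4},\qquad\Lambda=\theta\sqrt{kT}.$$

It suffices to show $\mathrm{Reg}\ge c\Lambda^2$, because $T\sqrt{d/\tau}\ge c\max\{\sqrt{dT},T(d\delta)^{2/5}\}$.

Split time into consecutive intervals $I_i$ of length $\tau$, the last possibly shorter. Draw independent uniform frames $H_i$. For $t\in I_i$ set

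$$A_t=\tfrac12I,\qquad B_t=\theta\psi_tH_i .$$

Here $\psi_t=|\sin(\pi t/\tau)|$ if $\tau<T$, and $\psi_t=1$ otherwise. The drift is at most $\pi\theta/\tau\le\delta$ in the first case, and zero in the second. Take $K_0=0$.

The Riccati recursion gives $P_t=p_tI+O(\theta^2)$, where $p_T=1$ and $p_t=1+p_{t+1}/4$. So $K_t^\star=-\frac12p_{t+1}B_t^\top+\Delta_t$ with $\|\Delta_t\|\le C\theta^3$.

Let $x^0$ be the trajectory with the same noise and zero input. Then $\|x-x^0\|\le2\theta\|u\|$. Put $q_t=\frac12p_{t+1}B_t^\top x_t^0$. Given the frames, $q$ and $\Delta x^0$ are Gaussian. With probability at least $0.98$,

$$c\Lambda\le\|q\|\le C\Lambda,\qquad\|\Delta x^0\|\le C\theta^2\Lambda .$$

Suppose $\mathrm{Reg}\le c_2\Lambda^2$. We have $u+q=(u-K^\star x)+\Delta x^0+K^\star(x-x^0)$. For small $c_1,c_2$, this gives $\|u+q\|\le\frac12\|q\|$. Hence

$$\|u\|\le C\Lambda,\qquad-\langle u,q\rangle\ge c\Lambda^2 .$$

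We now replace $x^0$ by something observable. Project each matrix $[x_t]_{t\in I_i}$, in Frobenius distance, onto the operator norm ball of radius $C_1\sqrt\tau$. Call the resulting columns $\hat x_t$.

Since $\tau\ge d$, for large $C_1$ the expected squared distance of $[x_t^0]_{t\in I_i}$ from this ball is at most $de^{-\tau}\le1$. Projection is nonexpansive. So with probability at least $0.99$,

$$\|\hat x-x^0\|\le2\theta\|u\|+C\sqrt{T/\tau}.$$

Replacing $x^0$ by $\hat x$ therefore changes $q$ by at most $C(\theta^2+\tau^{-1/2})\Lambda$, which is a small multiple of $\Lambda$. The matrices $J_i=-\frac\theta2\sum_{t\in I_i}p_{t+1}\psi_t\hat x_tu_t^\top$ then satisfy

$$\sum_i\langle H_i,J_i\rangle\ge c\Lambda^2,\qquad\sum_i\|J_i\|_F^2\le C\theta^2\tau\Lambda^2 .$$

Apply Lemma 7.7 with $b_t=B_tu_t$ and with $\mu$ a small constant times $d/(\theta^2\tau)$. It yields

$$c\,\frac{dkT}{\tau}\le C\theta^4kT+10=Cc_1\frac{dkT}\tau+10 .$$

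This is false for small $c_1$ and large $d$. So $\mathrm{Reg}>c_2\Lambda^2$ with probability at least $0.9$. ∎

The instance for $\delta=1/d$ also proves the bound for $1/d\le\delta\le C/d$.

### 7.6 The Lower Bound for Fast Drift

Now let $d\delta$ exceed a large constant, and put $\tau=\lceil2\pi/\delta\rceil$. Then $\tau\ge k+\log T$, and $d/\tau$ is large.

**The instance.** Fix two orthogonal coordinate subspaces of dimension $n=\lfloor d/2\rfloor$. The frame $H_i$ lies in the first for even $i$ and in the second for odd $i$. The frame $H_0$ is fixed, and the others are independent and uniform. Let $\psi_i(t)=\cos\big(\frac\pi2(t/\tau-i)\big)$ for $|t-i\tau|<\tau$, and $\psi_i(t)=0$ otherwise. Then $O_t=\sum_i\psi_i(t)H_i$ is a frame. Set

$$A_t=2O_{t+1}O_t^\top,\qquad B_t=O_{t+1},\qquad K_0=-2H_0^\top .$$

The drift is at most $2\pi/\tau\le\delta$, and the gain $-2O_t^\top$ makes the closed loop zero. So the assumptions hold.

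Put $y_t=O_t^\top x_t$, $a_t=2y_t+u_t$ and $\omega_t=O_{t+1}^\top w_t$. Then

$$x_{t+1}=O_{t+1}a_t+w_t,\qquad y_{t+1}=2y_t+u_t+\omega_t .$$

The optimal gain is $K_t^\star=-\frac{2p_{t+1}}{1+p_{t+1}}O_t^\top$, where now $p_T=1$ and $p_t=1+\frac{4p_{t+1}}{1+p_{t+1}}\ge3$. Under this gain, the closed-loop coefficient of $y$ is at most $\frac12$, except at the last step, where it is $1$. Hence $\|y\|+\|a\|\le C(\sqrt{\mathrm{Reg}}+\|\omega\|)$.

For $i\ge1$, let $I_i=\{1\le t\le T:|t-i\tau|<\tau\}$, and discard empty windows. Let $\mathbf x_i$ be the matrix whose columns are the projections of the $x_t$, $t\in I_i$, onto the subspace of $H_i$. Put

$$Y_i=H_i^\top\mathbf x_i,\qquad W_i=\mathbf x_i^\top\mathbf x_i-Y_i^\top Y_i .$$

The column of $Y_i$ at time $t$ is $\psi_i(t)a_{t-1}+H_i^\top w_{t-1}$. So with probability at least $0.98$,

$$\|a\|^2+\sum_i\|Y_i\|_F^2\le C(\mathrm{Reg}+kT).\tag{12}$$

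The rest of Theorem 1(b) follows from (12) and the next lemma. Indeed, once $d/\tau$ is large enough, they give $\mathrm{Reg}\ge ckT\sqrt{d\delta}$ with probability at least $\frac12$, and this is the dominant term of the bound.

**Lemma 7.8 (Main Lemma).** *Let $\mathcal E=c_3kT\sqrt{d/\tau}$ for a small constant $c_3$, and assume $d/\tau$ is large enough that $\mathcal E\ge kT$. For every learner, $\Pr\big[\sum_i\|Y_i\|_F^2\le\mathcal E\big]\le\frac15$.*

*Proof.* We will perturb the hidden variables $Y=(Y_i)$ while keeping the observations fixed. The perturbation preserves volume, yet it increases the density of typical low-energy outcomes. Those outcomes must therefore have small probability.

*Step 1: the joint density.* If $k+j\le n$, a $k\times j$ corner $Z$ of a uniform $n\times n$ orthogonal matrix has density proportional to $\det(I-Z^\top Z)^{(n-k-j-1)/2}$ on $\{Z^\top Z\prec I\}$ [3]. So for fixed $x$ and uniform $H_i$, the matrix $Y_i$ has density proportional to $(\det W_i)^{\nu_i/2}$, where $\nu_i=n-k-|I_i|-1$.

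Moreover, $\|w_t\|^2=\|x_{t+1}\|^2-\|y_{t+1}\|^2+\|\omega_t\|^2$. Both $y_t$ and $\omega_t=y_{t+1}-2y_t-u_t$ are functions of $(x,Y)$. Thus, on the set where all $W_i\succ0$, the pair $(x,Y)$ has density

$$\varphi(x,Y)=\varphi_0(x)\,\exp\Big(\tfrac12\|y\|^2-\tfrac12\|\omega\|^2\Big)\prod_i(\det W_i)^{\nu_i/2}\tag{13}$$

for some function $\varphi_0$.

*Step 2: the perturbation.* Let $\zeta_t=\sum_{j=1}^{T-t}2^{-j}y_{t+j}$ for $t\ge\tau$, and $\zeta_t=0$ for $t<\tau$. Let $D_i$ have columns $\psi_i(t)\zeta_t$, $t\in I_i$. With $\eta=20/(kT)$, define

$$Y_i'=Y_i+\eta D_i .$$

Each column changes by a linear function of strictly later columns. So the map $Y\mapsto Y'$ is linear with determinant one. The inputs do not change, because $x$ does not.

For $t\ge\tau$ we have $\sum_{i\ge1}\psi_i(t)^2=1$, so $y'=y+\eta\zeta$. Also $\zeta_{t+1}-2\zeta_t=-y_{t+1}$ for $\tau\le t<T$. Therefore

$$\omega'_t=\omega_t-\eta y_{t+1}\quad(\tau\le t<T),\qquad\omega'_{\tau-1}=\omega_{\tau-1}+\eta\zeta_\tau,$$

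and the other $\omega_t$ are unchanged.

*Step 3: typical low-energy outcomes.* Let $\mathcal G$ be the set of $(x,Y)$ satisfying:

1. $\sum_i\|Y_i\|_F^2\le\mathcal E$;
2. $\|I-\nu_iW_i^{-1}\|\le C\sqrt{\tau/d}$ for all $i$;
3. $\sum_{t=\tau}^{T-1}\langle\omega_t,y_{t+1}\rangle-\langle\omega_{\tau-1},\zeta_\tau\rangle\ge kT/2$.

Condition 1 implies $\sum_i\|D_i\|_F^2=\|\zeta\|^2\le\sum_{t\ge\tau}\|y_t\|^2\le\mathcal E$. We claim that the event that condition 1 holds and one of the others fails has probability at most $0.1$.

The component of $\mathbf x_i$ orthogonal to $H_i$ is pure noise, whatever the learner does. So $W_i$ is a Wishart matrix of size at most $2\tau$ with $n-k$ degrees of freedom. Since $\tau\ge k+\log T$, the Gaussian singular value bounds and a union bound give condition 2 with probability at least $0.99$.

For condition 3, write $\langle\omega_t,y_{t+1}\rangle=\|\omega_t\|^2+\langle\omega_t,a_t\rangle$. Given the frames and the past, $\omega_t$ is standard Gaussian and $a_t$ is known. With probability at least $0.95$, the following hold, with sums over $\tau\le t<T$:

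$$0.9\,kT\le\sum\|\omega_t\|^2\le2kT,\qquad\|\omega_{\tau-1}\|\le10\sqrt k,\qquad\sum\langle\omega_t,a_t\rangle\ge-\frac{\sum\|a_t\|^2}{2\sqrt{\mathcal E}}-5\sqrt{\mathcal E}.$$

The last is the exponential martingale inequality. Under condition 1, $\sum\|a_t\|^2\le C\mathcal E$, since $a_t=y_{t+1}-\omega_t$. The left side of condition 3 is then at least $0.9\,kT-C\sqrt{k\mathcal E}$. Since $d\le T$, we have $\sqrt{k\mathcal E}\le kT^{3/4}$, and $T$ is large. This proves the claim.

*Step 4: the density increases on $\mathcal G$.* Put

$$E_i=W_i^{-1/2}\big(\eta Y_i^\top D_i+\eta D_i^\top Y_i+\eta^2D_i^\top D_i\big)W_i^{-1/2},$$

so that $W_i'=W_i^{1/2}(I-E_i)W_i^{1/2}$. On $\mathcal G$, $\sum_i\|E_i\|_F\le C\eta\mathcal E/d\le\frac12$. Hence $W_i'\succ0$ and $\log\det(I-E_i)\ge-\operatorname{tr}E_i-\|E_i\|_F^2$.

The three terms of $\log\varphi$ in (13) that depend on $Y$ change as follows:

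$$\tfrac12\|\omega\|^2-\tfrac12\|\omega'\|^2\ge\tfrac12\eta kT-\eta^2\mathcal E,$$

$$\tfrac12\|y'\|^2-\tfrac12\|y\|^2\ge\eta\sum_i\langle Y_i,D_i\rangle,$$

$$\sum_i\frac{\nu_i}2\log\frac{\det W_i'}{\det W_i}\ge-\eta\sum_i\nu_i\langle Y_iW_i^{-1},D_i\rangle-C\eta^2\mathcal E-\frac{C\eta^2\mathcal E^2}{d}.$$

By condition 2, the two sums over $i$ on the right cancel up to $C\eta\mathcal E\sqrt{\tau/d}$. Since $\eta\mathcal E=20c_3\sqrt{d/\tau}$ and $T\ge d$,

$$\log\frac{\varphi(x,Y')}{\varphi(x,Y)}\ge10-C\eta\mathcal E\sqrt{\tau/d}-C\eta^2\mathcal E-\frac{C\eta^2\mathcal E^2}d\ge10-Cc_3\ge5 .$$

The map preserves volume, so $\Pr[\mathcal G]\le e^{-5}\int\varphi(x,Y')\,dx\,dY=e^{-5}$. Together with Step 3, this proves the lemma. ∎

*Proof of Theorem 2.* Use the same distribution over instances, and put $J_i=\sum_{t<T}\psi_i(t+1)\hat B_t$. Then $\sum_t\langle\hat B_t,B_t\rangle=\sum_{i\ge0}\langle H_i,J_i\rangle$. By Cauchy–Schwarz, $\sum_i\|J_i\|_F^2\le2\tau kT$. The term $i=0$ is at most $k\tau\le\alpha kT/2$.

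Apply Lemma 7.7 to the frames with $i\ge1$. Take $A^0=0$, $b_t=O_{t+1}a_t$, and $\mu$ a small constant times $\alpha d/\tau$. With probability at least $0.9$, both that lemma and (12) hold. On this event, correlation at least $\alpha$ implies

$$c\,\alpha^2kT\,d/\tau\le C(\mathrm{Reg}+kT).$$

Since $\alpha^2d\delta$ exceeds a large constant, it follows that $\mathrm{Reg}>c\,\alpha^2kT\,d\delta$. ∎

## 8 Conclusion

We have determined the minimax regret of time-varying online LQR, up to logarithms, in the horizon, the drift rate and both dimensions. Identification followed by planning is optimal up to $\delta\approx1/d$. Beyond that point, a minimax-optimal learner cannot identify the system, and it can maintain stability with unbiased estimates that are accurate only in their inner products.

Our learner needs a bound on $\delta$, and the analysis of the loop norm needs a sequence of systems that is fixed in advance. We do not know whether the rate $kT\sqrt{d\delta}$ survives when either requirement is dropped.
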